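\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prw}{P_{\mathrm{rw}}}
\newcommand{\Psym}{P_{\mathrm{sym}}}
\newcommand{\RW}{\overline{\mathrm{RW}}}
\newcommand{\SYM}{\overline{\mathrm{SYM}}}
\newcommand{\op}{\mathrm{op}}

\title{Simpler Proofs of the Bounds on Degree Bias\\ in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a graph neural network (GNN) at a node frequently depends on that node's degree. Subramonian, Kang, and Sun studied this degree bias in linearized GNNs. Their main theorem bounds how far one gradient step can move a node's loss, with a factor of the square root of the node's degree. We give a one-paragraph proof of this theorem that needs no auxiliary lemma. The exponential of the loss is a sum of positive terms, one per class, and a gradient step multiplies each term by an explicit factor. One norm estimate on these factors finishes the proof. We also reprove the authors' test-time bounds, using a single variance calculation for both graph filters. The hypotheses are unchanged, and the shorter arguments give sharper training and variance bounds.
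\end{abstract}

\section{Introduction}

In node classification, GNNs commonly make more mistakes on nodes with few neighbors \citep{tang}. Subramonian, Kang, and Sun \citep{sks} analyzed this effect on an arbitrary fixed graph, for the random walk filter (\textbf{RW}) and the symmetric filter (\textbf{SYM}). At test time, they bound the probability of an error in terms of collisions between random walks (Theorems \ref{thm:mis}--\ref{thm:sym}). At training time, they bound the change in a node's loss during one step of gradient descent (Theorems \ref{thm:train-sym} and \ref{thm:train-rw}). They call Theorem \ref{thm:train-sym} the main theorem, and it is our primary target. Because their abstract leads with the test-time result, we prove all five theorems, keeping their numbering.

Our proofs work with \emph{logit gaps}, i.e., the differences $g_a$ between the score of a class $a$ and the score of the true class. The cross-entropy loss $\ell$ satisfies $e^{\ell}=\sum_a e^{g_a}$. Hence, if no gap moves by more than $\delta$, neither does the loss. In a linearized GNN, a gradient step moves each gap by a bilinear form in the residual matrix, and bounding this form gives the main theorem (\S\ref{sec:train}). At test time, a gap is a sum of independent contributions, one per node, so its variance can be bounded in one line (\S\ref{sec:test}).

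\section{Background and Related Work}
\label{sec:related}

The only earlier proofs of the degree bias theorems that we know are those of \citep{sks}. They are already elementary, and our contribution is to remove steps from them. Table \ref{tab:steps} lists these steps. For the main theorem, the principal saving is \textbf{(S1)}, a separate lemma on the gradient of the loss. We differentiate only to write down the update rule.

\begin{table}[ht]
\caption{Steps in the proofs of \citep{sks} and their replacements. \textbf{(S1)} and \textbf{(S2)} concern the main theorem; \textbf{(S3)} and \textbf{(S4)} concern the test-time bounds.}
\label{tab:steps}
\centering
\begin{tabular}{p{0.48\linewidth}|p{0.43\linewidth}}
\toprule
\textbf{Original step} & \textbf{This paper}\\
\midrule
\textbf{(S1)} Bound the Euclidean norm of the loss gradient at every logit vector. Deduce, implicitly by the mean value theorem, that the loss is $\sqrt2$-Lipschitz. & Compare two sums of positive numbers term by term.\\
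\midrule
\textbf{(S2)} Split the change in logits by hop and estimate each hop's matrix product. & Estimate one scalar. Hops are separated only to weaken the result to its original form.\\
\midrule
\textbf{(S3)} Bound the variance of each hop, then combine the hops, which are dependent. & Group terms by node, so that variances add.\\
\midrule
\textbf{(S4)} Repeat the calculation for SYM. & Rescale the coefficients.\\
\bottomrule
\end{tabular}
\end{table}

The tools we use are known. The term-by-term comparison is the usual proof that log-sum-exp is nonexpansive in the maximum norm. It is an instance of a principle for order-preserving maps \citep{ct}, and it also underlies the analysis of the exponential mechanism \citep{mt}. Recently, \citep[Lemma E.2]{cui} bounded the change in cross-entropy by twice the largest change in a logit, by integrating the gradient; applied directly, that bound yields the constant $2$ in place of $\sqrt2$. Writing a gradient step as a kernel acting on residuals is standard \citep{jacot}, including for softmax classifiers \citep{ren} and GNNs \citep{yang}, and \citep{sks} does this hop by hop.

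At test time, Theorem \ref{thm:mis} is Cantelli's inequality \citep{cantelli}. For completeness we include its classical second-moment proof, for which we claim no novelty. The variance of filtered noise is analyzed in \citep{nt,wu,chen}. The closest calculation to ours is in \citep{chen}, which groups walks by their end node, for scalar features and a single power of the filter. We apply that grouping when each hop has its own weights. The relation between the two filters in Eqn.~\ref{eq:filters} is used in both \citep{sks} and \citep{chen}.

\section{Preliminaries}
\label{sec:prelim}

We adopt the setting of \citep{sks}. Complete proofs appear in \S\ref{sec:proofs}.

Fix a connected undirected graph on a set $\V$ of $N\ge2$ nodes, with adjacency matrix $A$ and diagonal degree matrix $D$. Node $j$ has a fixed label $Y_j\in\{1,\dots,C\}$ and features $X_j$, the $j$-th row of $X\in\R^{N\times d}$. A model outputs logits $Z\in\R^{N\times C}$ and predictions $H=\operatorname{softmax}(Z)$, computed row by row. Its loss at node $i$ for class $a$ is $\ell(i,a)=-\log H_{i,a}$. Throughout, we fix a node $i$ with label $c=Y_i$ and define its logit gaps $g_a=Z_{i,a}-Z_{i,c}$. By the definition of softmax:
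\begin{align}
\label{eq:loss}
e^{\ell(i,c)}=\sum_{a=1}^C e^{g_a}.
\end{align}

A linearized GNN with filter $P$ and weights $W^{(0)},\dots,W^{(L)}\in\R^{d\times C}$ has logits:
\begin{align}
\label{eq:model}
Z=\sum_{l=0}^L P^lXW^{(l)}.
\end{align}
The model $\RW$ uses $\Prw=D^{-1}A$, and $\SYM$ uses $\Psym=D^{-1/2}AD^{-1/2}$. Since $\Psym=D^{1/2}\Prw D^{-1/2}$:
\begin{align}
\label{eq:filters}
(\Psym^l)_{mj}=\sqrt{D_{mm}}\,\frac{(\Prw^l)_{mj}}{\sqrt{D_{jj}}}\qquad(m,j\in\V).
\end{align}
We write $\mathcal N^{(l)}(m)$ for the distribution that gives node $j$ probability $(\Prw^l)_{mj}$, and $e_a$ for the $a$-th standard basis vector of $\R^C$. The operator and Frobenius norms are $\|\cdot\|_{\op}\le\|\cdot\|_F$. Sums over $l$ run from $0$ to $L$.

\section{Test-Time Degree Bias}
\label{sec:test}

In this section, the weights are fixed and the rows $X_j$ are drawn independently from distributions $\mathcal D_{Y_j}$ that depend on the labels. For a competing label $c'\ne c$, let:
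\begin{align}
R_{i,c'}=\frac{(\E[g_{c'}])^2}{\Var[g_{c'}]}.
\end{align}
When the variance is zero, we set $R_{i,c'}=\infty$. The first theorem holds for any architecture.

\begin{theorem}
\label{thm:mis}
If $\E[g_{c'}]<0$, then:
\begin{align}
\mathbb P\big(\ell(i,c)>\ell(i,c')\big)\le\frac1{1+R_{i,c'}}.
\end{align}
\end{theorem}

It remains to bound $R_{i,c'}$ from below. Let $w^{(l)}=W^{(l)}(e_{c'}-e_c)$, and let $\xi_{lj}=X_jw^{(l)}$ be the score that the weights of hop $l$ assign to node $j$.

\subsection{Random Walk Graph Filter}

The prediction homogeneity and collision probability of \citep{sks} are, respectively:
\begin{align}
\beta^{(l)}_{i,c'}=\sum_{j\in\V}(\Prw^l)_{ij}\,\E[\xi_{lj}],
\qquad
\alpha_i^{(l)}=\sum_{j\in\V}\big[(\Prw^l)_{ij}\big]^2.
\end{align}
Our proof first reaches the pooled quantity $\gamma_i=\sum_{j\in\V}\big[\sum_l(\Prw^l)_{ij}\big]^2$.

\begin{theorem}
\label{thm:rw}
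Let $M>0$ satisfy $\Var[\xi_{lj}]\le M$ for all $l$ and $j$. Then, for $\RW$:
\begin{align}
R_{i,c'}\ \ge\ \frac{\big(\sum_l\beta^{(l)}_{i,c'}\big)^2}{M\gamma_i}
\ \ge\ \frac{\big(\sum_l\beta^{(l)}_{i,c'}\big)^2}{M(L+1)\sum_l\alpha_i^{(l)}}.
\end{align}
\end{theorem}

The rightmost expression is the original bound. When $L=1$ and $i$ has no self-loop, $\gamma_i=\sum_l\alpha_i^{(l)}=1+1/D_{ii}$, so the middle expression is twice as large. The first inequality can be an equality on every graph (\S\ref{sec:tight}).

\subsection{Symmetric Graph Filter}

For $\SYM$, each walk probability is divided by the square root of the degree of its end node:
\begin{align}
\widetilde\beta^{(l)}_{i,c'}=\sum_{j\in\V}\frac{(\Prw^l)_{ij}}{\sqrt{D_{jj}}}\,\E[\xi_{lj}],
\quad
\widetilde\alpha_i^{(l)}=\sum_{j\in\V}\frac{\big[(\Prw^l)_{ij}\big]^2}{D_{jj}},
\quad
\widetilde\gamma_i=\sum_{j\in\V}\frac{\big[\sum_l(\Prw^l)_{ij}\big]^2}{D_{jj}}.
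\end{align}

\begin{theorem}
\label{thm:sym}
Let $M>0$ satisfy $\Var[\xi_{lj}]\le M$ for all $l$ and $j$. Then, for $\SYM$:
\begin{align}
R_{i,c'}\ \ge\ \frac{\big(\sum_l\widetilde\beta^{(l)}_{i,c'}\big)^2}{M\widetilde\gamma_i}
\ \ge\ \frac{\big(\sum_l\widetilde\beta^{(l)}_{i,c'}\big)^2}{M(L+1)\sum_l\widetilde\alpha_i^{(l)}}.
\end{align}
\end{theorem}

Again, the rightmost expression is the original bound.

\section{Training-Time Degree Bias}
\label{sec:train}

We now fix $X$ and turn to the main theorem. At step $t$, let $B$ be any batch of labeled nodes; it need not contain $i$. Gradient descent with learning rate $\eta>0$ updates all the weights by:
\begin{align}
\label{eq:gd}
W^{(l)}[t+1]=W^{(l)}[t]-\eta\,\nabla_{W^{(l)}}\sum_{m\in B}\ell[t](m,Y_m),
\end{align}
where $[t]$ denotes evaluation at step $t$. The residual matrix $\epsilon\in\R^{B\times C}$ has entries $\epsilon_{m,a}=H_{m,a}[t]-\mathbf 1\{a=Y_m\}$. Following \citep{sks}, we measure the similarity between $i$ and the batch by the vectors $\widetilde\chi_i^{(l)}\in\R^B$ with entries:
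\begin{align}
\big(\widetilde\chi_i^{(l)}\big)_m=\sqrt{D_{mm}}\ \E_{j\sim\mathcal N^{(l)}(i),\,k\sim\mathcal N^{(l)}(m)}\left[\frac{X_jX_k^T}{\sqrt{D_{jj}D_{kk}}}\right],
\end{align}
where $j$ and $k$ are independent. We suppress the dependence of $B$, $\epsilon$, and $\widetilde\chi_i^{(l)}$ on $t$.

\begin{theorem}[Main theorem]
\label{thm:train-sym}
For $\SYM$, every node $i$, and every step $t$:
\begin{align}
\big|\ell[t+1](i,c)-\ell[t](i,c)\big|
&\le\sqrt{D_{ii}}\cdot\sqrt2\,\eta\,\|\epsilon\|_{\op}\,\Big\|\sum_l\widetilde\chi_i^{(l)}\Big\|_2 \label{eq:new}\\
&\le\sqrt{D_{ii}}\cdot\sqrt2\,\eta\,\|\epsilon\|_F\sum_l\big\|\widetilde\chi_i^{(l)}\big\|_2. \label{eq:old}
\end{align}
\end{theorem}

Eqn.~\ref{eq:old} is the original bound. The proof (\S\ref{sec:main-proof}) shows that the step changes the gap $g_a$ by exactly
\[
-\eta\sqrt{D_{ii}}\,\Big(\sum_l\widetilde\chi_i^{(l)}\Big)^T\epsilon\,(e_a-e_c).
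\]
Each factor of Eqn.~\ref{eq:new} can be read off from this expression. In particular, $\sqrt2$ is the length of $e_a-e_c$ for $a\ne c$.

Eqn.~\ref{eq:new} allows different hops to cancel, and its operator norm can be smaller than the Frobenius norm by a factor of $\sqrt{C-1}$. The constant $\sqrt2$ cannot be lowered in either bound. We verify the last two claims in \S\ref{sec:tight}, and treat $\RW$ in \S\ref{sec:train-rw}.

\section{Conclusion}

Working with logit gaps reduces the main theorem of \citep{sks} to one exact identity, one norm estimate, and a comparison of positive sums. Grouping the terms of a gap by node gives the test-time bounds for both filters. In each case, the original statement follows from a sharper one. We discuss the scope of these results in \S\ref{sec:limits}.

\appendix
\part*{Appendix}

\section{Proofs}
\label{sec:proofs}

The proof of the main theorem (\S\ref{sec:main-proof}) does not depend on the other proofs.

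\subsection{Theorem \ref{thm:mis}}

\begin{proof}
Let $U=-g_{c'}=\ell(i,c')-\ell(i,c)$, with mean $\mu>0$ and variance $\sigma^2$. If $\sigma^2=\infty$, the bound is trivial. Otherwise, by $U\le U\mathbf 1\{U>0\}$ and the Cauchy--Schwarz inequality:
\begin{align}
\mu^2\le\big(\E[U\mathbf 1\{U>0\}]\big)^2\le(\mu^2+\sigma^2)\,\mathbb P(U>0).
\end{align}
Thus, $\mathbb P(U\le0)\le\sigma^2/(\mu^2+\sigma^2)=1/(1+R_{i,c'})$.
\end{proof}

\subsection{Theorem \ref{thm:rw}}

\begin{proof}
Put $p_{lj}=(\Prw^l)_{ij}\ge0$. By Eqn.~\ref{eq:model}, $g_{c'}=\sum_j\sum_l p_{lj}\xi_{lj}$, whose mean is $\sum_l\beta^{(l)}_{i,c'}$ by definition. Scores at different nodes are independent, and any two scores at one node have covariance at most $M$ by Cauchy--Schwarz. Therefore:
\begin{align}
\label{eq:var}
\Var\Big[\sum_j\sum_l p_{lj}\xi_{lj}\Big]
\le M\sum_j\Big(\sum_l p_{lj}\Big)^2
\le M(L+1)\sum_l\sum_j p_{lj}^2,
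\end{align}
where the last step is Cauchy--Schwarz for $L+1$ numbers. The two bounds are the denominators in the theorem.
\end{proof}

\subsection{Theorem \ref{thm:sym}}

\begin{proof}
By Eqn.~\ref{eq:filters}, $g_{c'}/\sqrt{D_{ii}}=\sum_j\sum_l p_{lj}\xi_{lj}$ with $p_{lj}=(\Prw^l)_{ij}/\sqrt{D_{jj}}$. This sum has mean $\sum_l\widetilde\beta^{(l)}_{i,c'}$. Eqn.~\ref{eq:var}, which holds for any nonnegative coefficients, gives the two denominators. Rescaling $g_{c'}$ does not change $R_{i,c'}$.
\end{proof}

\subsection{Theorem \ref{thm:train-sym}}
\label{sec:main-proof}

\begin{proof}
The derivative of $\ell(m,Y_m)=\log\sum_a e^{Z_{m,a}}-Z_{m,Y_m}$ with respect to $Z_{m,a}$ is $\epsilon_{m,a}$. So, by Eqn.~\ref{eq:model}, the step adds $-\eta\sum_{m\in B}(P^lX)_m^T\epsilon_m$ to $W^{(l)}$, and hence adds $-\eta\,\kappa^T\epsilon$ to the row $Z_i$, where $\kappa_m=\sum_l(P^lX)_i(P^lX)_m^T$ for $m\in B$. Every gap therefore satisfies:
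\begin{align}
\label{eq:gap}
\big|g_a[t+1]-g_a[t]\big|=\eta\,\big|\kappa^T\epsilon\,(e_a-e_c)\big|
\le\sqrt2\,\eta\,\|\epsilon\|_{\op}\|\kappa\|_2=:\delta.
\end{align}
Each term of $e^{\ell(i,c)}=\sum_a e^{g_a}$ is thus multiplied by a factor in $[e^{-\delta},e^{\delta}]$, and so is the sum. That is, the loss changes by at most $\delta$. For $P=\Psym$, Eqn.~\ref{eq:filters} gives $(P^lX)_m=\sqrt{D_{mm}}\,\E_{k\sim\mathcal N^{(l)}(m)}[X_k/\sqrt{D_{kk}}]$ for every $m\in\V$, so $\kappa=\sqrt{D_{ii}}\sum_l\widetilde\chi_i^{(l)}$. This proves Eqn.~\ref{eq:new}. Eqn.~\ref{eq:old} follows from $\|\epsilon\|_{\op}\le\|\epsilon\|_F$ and the triangle inequality.
\end{proof}

\subsection{Theorem \ref{thm:train-rw}}

\begin{proof}
The preceding proof bounds the change in loss by $\delta$ for any filter $P$. For $P=\Prw$, we have $(P^lX)_m=\E_{k\sim\mathcal N^{(l)}(m)}[X_k]$, so $\kappa=\sum_l\chi_i^{(l)}$. The second inequality follows as before.
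\end{proof}

\section{Training-Time Degree Bias: Random Walk Graph Filter}
\label{sec:train-rw}

For $\RW$, the similarity vectors carry no degree factors: $(\chi_i^{(l)})_m=\E[X_jX_k^T]$ for $m\in B$, where $j\sim\mathcal N^{(l)}(i)$ and $k\sim\mathcal N^{(l)}(m)$ are independent.

\begin{theorem}
\label{thm:train-rw}
For $\RW$, every node $i$, and every step $t$:
\begin{align}
\big|\ell[t+1](i,c)-\ell[t](i,c)\big|
\le\sqrt2\,\eta\,\|\epsilon\|_{\op}\Big\|\sum_l\chi_i^{(l)}\Big\|_2
\le\sqrt2\,\eta\,\|\epsilon\|_F\sum_l\big\|\chi_i^{(l)}\big\|_2.
\end{align}
\end{theorem}

\section{Tightness of the Bounds}
\label{sec:tight}

\paragraph{Test-time bounds} Suppose all the $w^{(l)}$ equal one vector $w$, and $\Var[X_jw]=M$ for all $j$. Then any two scores at one node have covariance exactly $M$. The first inequality in Eqn.~\ref{eq:var} is an equality, and so are the first inequalities in Theorems \ref{thm:rw} and \ref{thm:sym}.

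\paragraph{Operator norm} Suppose the weights are zero and the batch contains $r$ nodes of each class. Then $\epsilon^T\epsilon=r(I-\mathbf 1\mathbf 1^T/C)$, which is $r$ times an orthogonal projection of rank $C-1$. Hence, $\|\epsilon\|_F=\sqrt{C-1}\,\|\epsilon\|_{\op}$.

\paragraph{The constant in the main theorem} Fix any graph, $i$, $L$, and $\eta$. Take $C=2$, $c=1$, $B=\{i\}$, $d=1$, and $X_j=1$ for all $j$. Then $\kappa$ and the $\widetilde\chi_i^{(l)}$ are positive scalars that do not depend on the weights. Let $s(x)=e^x/(1+e^x)$ and $g=g_2[t]$, so that $\epsilon=(-s(g),s(g))$. Both bounds in Theorem \ref{thm:train-sym} equal $\delta=2\eta\kappa s(g)\le2\eta\kappa$, and the step lowers $g$ by exactly $\delta$. The loss $\log(1+e^g)$ has the increasing derivative $s$, so it falls by at least $\delta\,s(g-2\eta\kappa)$. We can make $g$ arbitrarily large by choosing $W^{(0)}$, and then the ratio of the change in loss to $\delta$ tends to $1$.

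\section{Limitations}
\label{sec:limits}

Theorems \ref{thm:rw}--\ref{thm:train-rw} concern linearized GNNs, as in \citep{sks}. Theorems \ref{thm:rw} and \ref{thm:sym} treat the weights as fixed when the features are sampled, which the original proofs also do. They do not account for the dependence created by training on those same features. Finally, the theorems give upper bounds on error probabilities and on changes in loss. In neither their original nor their sharper form do they, by themselves, rank the actual performance of two nodes by degree.

\end{document}
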